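# Explicit Restricted Isometries with $O(p^{3/2})$ Measurements for Quadratic Measurements Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for recovering a $p$-dimensional signal from quadratic measurements rest on a two-sided isometry condition with constants $\lambda\le\eta$. It holds for $O(p)$ random matrices, but to our knowledge no deterministic construction with $O(p^{2-c})$ matrices was known for any $c>0$. We construct $O(p^{3/2})$ matrices in deterministic polynomial time, with $\eta/\lambda$ arbitrarily close to its optimal limit $2$. More generally, we give $O(k^2p^{3/2}\log p)$ explicit Pauli matrices with the restricted isometry property on all matrices of rank $k$. The construction averages translates of an elliptic quadric over a finite field. We also show that the least ratio $\eta/\lambda$ attainable with $n$ matrices is $2+\Theta(\sqrt{p/n})$ for $Cp\le n\le cp^{5/3}$.

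**Subject Classification** 90C26, 94A12, 51E20

## 1 Introduction

Quadratic measurements regression (QMR) extends phase retrieval to general symmetric matrices $A_1,\dots,A_n\in\mathbb R^{p\times p}$. The task is to estimate $x^*\in\mathbb R^p$ from
$$b_i=\langle x^*,A_ix^*\rangle+\varepsilon_i,\qquad i=1,\dots,n.\tag{QMR}$$
Fan, Sun, Yan and Zhou [1] analyse the least squares estimator and a gradient regularized Newton method (GRNM) under the hypothesis
$$\lambda\|u\|^2\|v\|^2\le\frac1n\sum_{i=1}^n\langle u,A_iv\rangle^2\le\eta\|u\|^2\|v\|^2\qquad\text{for all }u,v\in\mathbb R^p.\tag{1.1}$$
Their strict saddle and oracle convergence results also require $\eta<3\lambda$.

This hypothesis is deterministic, but the only examples in [1] are random. The obvious deterministic example measures all $p(p+1)/2$ entries of $x^*x^{*\top}$. We therefore ask:

*How small can $\eta/\lambda$ be for a given $n$? Can one write down matrices with $\eta<3\lambda$ and $n$ far below $p^2$?*

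### 1.1 Related work

**(a) Theoretical analysis.** A generic family of $2p-1$ matrices determines the signal up to sign [2]. The quantitative condition (1.1) is a form of the restricted isometry property (RIP) for low-rank matrices [3]. Rank-$k$ RIP holds for $O(kp)$ Gaussian matrices [4] and for $O(kp\log^6p)$ random Pauli matrices [5]. It underlies current landscape and Newton-type guarantees [6, 7].

For unitary measurement matrices, the rank-one case says that the associated quantum channel is randomizing in operator norm. Random constructions of such channels are given in [8, 9]. Optimal condition numbers for positive semidefinite matrix sensing are studied in [10].

**(b) Explicit constructions.** Algebraic families of linear size give exact recovery [11, 12], but they come with no dimension-free two-sided bound. The designs and group orbits of [13, 14] determine every matrix, so they have order $p^2$ elements.

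The Hurwitz–Radon identities give an exact isometry on real rank-one matrices with $O(p^2/\log p)$ measurements [15]. Hrubeš's identities of size $O(p^{1.62})$ have complex coefficients [16], so they give no norm inequality. Ambainis and Smith [17] use small-bias sets of Pauli matrices to randomize states in trace norm. In operator norm, their estimate needs order $p^2$ matrices. For sparse vectors, the analogous quadratic bottleneck was broken by a small power in [18]. We know of no earlier power saving for matrices, even in rank one.

Our ingredients have the following sources.

- The two-valued Fourier spectrum of an elliptic quadric is classical [19, 20].
- Averaging over a small-bias set of Pauli matrices comes from [17].
- The expander in Section 4.2 follows ideas in [21, 22].
- The positivity argument in Section 5 is modelled on Delsarte's method [23].

The new step is Proposition 3.1, which shows that a *constant* bias suffices once the average is combined with the quadric.

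### 1.2 Contributions

Here "explicit" means computable deterministically in time polynomial in $p$ and in the inverse accuracy.

I. We give $O(k^2\delta^{-2}p^{3/2}\log p)$ explicit Pauli matrices whose rank-$k$ RIP constant is at most $\delta$ (Theorem 4.1). For fixed $\delta$, this saves a power of $p$ whenever $k\le p^{1/4-c}$.

II. For fixed rank and accuracy we remove the logarithm (Theorem 4.2). This yields $O(p^{3/2})$ explicit real symmetric matrices satisfying (1.1) with $\eta/\lambda\le2+\epsilon$ (Corollary 4.1).

III. We obtain explicit operator-norm randomizing channels, and an extension to measurements of higher degree (Corollaries 4.2 and 4.3).

IV. We prove that always $\eta/\lambda\ge2-2/p$, and that the optimum is $2+\Theta(\sqrt{p/n})$ for $Cp\le n\le cp^{5/3}$ (Theorem 5.1).

### 1.3 Paper outline

Section 2 introduces the isometry property that we work with. Section 3 proves the main estimate, and Section 4 turns it into constructions. Section 5 treats the optimal ratio. Section 6 states what remains open.

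## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The conjugate transpose of $X$ is $X^H$. The indicator of a statement $E$ is $\mathbf 1[E]$.

### 2.1 An isometry property and its implications

Call $W_1,\dots,W_n\in\mathbb C^{p\times p}$ a **$\delta$-isometry** if, for some scale $\nu>0$,
$$\Big|\,\nu\sum_{i=1}^n|\operatorname{tr}(W_iX)|^2-\|X\|_F^2\,\Big|\le\delta\|X\|_*^2\qquad\text{for all }X\in\mathbb C^{p\times p}.\tag{2.1}$$

**Lemma 2.1.** *Let $W_1,\dots,W_n$ be a $\delta$-isometry.*

*i) If $\operatorname{rank}X\le k$, the left side of (2.1) is at most $k\delta\|X\|_F^2$. That is, the rank-$k$ RIP constant is at most $k\delta$.*

*ii) For $p'\le p$, the leading $p'\times p'$ submatrices form a $\delta$-isometry.*

*iii) If $\delta<1/2$, the symmetric parts of the $2n$ matrices $\operatorname{Re}W_i$, $\operatorname{Im}W_i$ satisfy (1.1) with $\eta/\lambda=(1+\delta)/(\frac12-\delta)$.*

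*Proof.* Part i) follows from $\|X\|_*^2\le k\|X\|_F^2$. For ii), pad $X$ with zeros.

For iii), take real unit vectors $u,v$ and $X=(uv^\top+vu^\top)/2$. Then
$$\|X\|_*\le1,\qquad \|X\|_F^2=\tfrac12(1+\langle u,v\rangle^2)\in[\tfrac12,1].$$
If $A_i',A_i''$ are the two symmetric parts, then $|\operatorname{tr}(W_iX)|^2=\langle u,A_i'v\rangle^2+\langle u,A_i''v\rangle^2$. Now apply (2.1). ∎

**Remark 2.1.** A direct spectral estimate cannot prove (2.1) with $n\ll p^2$ and small $\delta$. The form inside the absolute value has a $p^2\times p^2$ matrix with at least $p^2-n$ eigenvalues equal to $-1$. Rearranging its entries preserves the Frobenius norm. Hence every $p^2\times p^2$ rearrangement has spectral norm at least $\sqrt{1-n/p^2}$.

### 2.2 Properties of Pauli matrices

By Lemma 2.1 ii), it suffices to construct isometries when $p$ is a power of $4$. Until Section 4.3, let
$$r=2^e,\qquad p=r^2,\qquad G=\mathbb F_r^4,$$
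where $e\ge1$. Put $\chi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}:\mathbb F_r\to\mathbb F_2$ is the field trace, and
$$\omega(a,c)=a_1c_2+a_2c_1+a_3c_4+a_4c_3,\qquad a,c\in G.$$

Index the standard basis of $\mathbb C^p$ by $y\in\mathbb F_r^2$, and define signed permutation matrices
$$R_a\mathbf e_y=\chi(a_2y_1+a_4y_2)\,\mathbf e_{y+(a_1,a_3)}.$$
They satisfy $R_aR_c=\chi(a_2c_1+a_4c_3)R_{a+c}$, and $\operatorname{tr}R_a=0$ for $a\ne0$. Let $P_a=R_a$ if $R_a^2=I$, and $P_a=\mathrm iR_a$ otherwise. Up to signs, these are the Pauli strings on $2e$ qubits. They are Hermitian and unitary, $P_0=I$, and
$$P_aP_cP_a=\chi(\omega(a,c))P_c,\qquad\operatorname{tr}(P_aP_c)=p\,\mathbf 1[a=c].\tag{2.2}$$
In particular they form an orthogonal basis of $\mathbb C^{p\times p}$. The product $P_aP_c$ is a unimodular multiple of $P_{a+c}$.

## 3 Measurements from an Elliptic Quadric

**Setup 3.1.** Choose $\theta\in\mathbb F_r$ such that $t^2+t+\theta$ is irreducible, with root $\xi\in\mathbb F_{r^2}$. Define
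$$Q(a)=a_1a_2+a_3^2+a_3a_4+\theta a_4^2=a_1a_2+(a_3+a_4\xi)^{r+1},$$
$$S=\{a\in G\setminus\{0\}:Q(a)=0\},\qquad V=\operatorname{span}_{\mathbb C}\{P_a:a\in S\}.$$
Let $\mathcal S(Z)=(r-1)^{-1/2}\big(\operatorname{tr}(P_aZ)\big)_{a\in S}$, and let $\mathcal S^*$ be the adjoint map.

Note that $Q(a+c)=Q(a)+Q(c)+\omega(a,c)$. We include the classical character sum for completeness.

**Lemma 3.1.** *For $\tau\in\mathbb F_r$ and $c\in G$,*
$$\sum_{a:\,Q(a)=\tau}\chi(\omega(a,c))=r^3\,\mathbf 1[c=0]-r\sum_{t\ne0}\chi\big(t\tau+Q(c)/t\big).\tag{3.1}$$
*Consequently $|S|=(r-1)(p+1)<p^{3/2}$, and*
$$\sum_{a\in S}\chi(\omega(a,c))=r-1-p\,\mathbf 1[c\in S]\qquad(c\ne0).\tag{3.2}$$

*Proof.* The norm $z\mapsto z^{r+1}$ on $\mathbb F_{r^2}$ takes each nonzero value in $\mathbb F_r$ exactly $r+1$ times. So for $t\ne0$,
$$\sum_{a\in G}\chi(tQ(a))=r\cdot\big(1-(r+1)\big)=-r^2.$$
Write $\mathbf 1[Q(a)=\tau]=r^{-1}\sum_t\chi(tQ(a)+t\tau)$. The term $t=0$ contributes $r^3\mathbf 1[c=0]$. For $t\neq0$, use
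$$tQ(a)+\omega(a,c)=tQ(a+c/t)+Q(c)/t.$$
This proves (3.1). Taking $\tau=0$ and removing $a=0$ gives the other claims. ∎

The minus sign in (3.2) is essential. It places the two sums in the next identity on the same side.

**Lemma 3.2.** *For every $Z\in\mathbb C^{p\times p}$,*
$$\frac1{r-1}\sum_{a\in S}P_aZP_a+\mathcal S^*\mathcal S(Z)=Z+\operatorname{tr}(Z)I.\tag{3.3}$$
*Moreover, for all $Z$ and all $y\in\mathbb C^S$,*
$$\|\mathcal S(Z)\|\le\sqrt2\,\|Z\|_*,\qquad\|\mathcal S^*(y)\|\le\sqrt2\,\|y\|.\tag{3.4}$$

*Proof.* We check (3.3) on the Pauli basis. For $Z=I$, both sides equal $(p+1)I$. For $Z=P_c$ with $c\ne0$, (2.2) and (3.2) show that the left side is
$$\frac{r-1-p\,\mathbf 1[c\in S]}{r-1}P_c+\frac{p\,\mathbf 1[c\in S]}{r-1}P_c=P_c.$$

Now put $Z=xx^H$ in (3.3), and multiply by $x^H$ on the left and $x$ on the right. Each term on the left becomes $\|\mathcal S(xx^H)\|^2$. Hence
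$$\|\mathcal S(xx^H)\|=\|x\|^2.\tag{3.5}$$
By the spectral theorem, $\|\mathcal S(Z)\|\le\|Z\|_*$ for Hermitian $Z$.

In general, write $Z=Z_1+\mathrm iZ_2$ with $Z_1,Z_2$ Hermitian. Then $\|Z_j\|_*\le\|Z\|_*$ and both vectors $\mathcal S(Z_j)$ are real. So
$$\|\mathcal S(Z)\|^2=\|\mathcal S(Z_1)\|^2+\|\mathcal S(Z_2)\|^2\le2\|Z\|_*^2.$$
The second inequality in (3.4) is dual to the first. ∎

**Remark 3.1.** The quadric alone gives no lower bound. Every unit vector supported on $\{y_1=0\}$ has expectation $1$ for the $r-1$ matrices $P_{(0,t,0,0)}$ with $t\ne0$. By (3.5), all its other measurements vanish. These vectors are therefore indistinguishable.

A small amount of averaging repairs this. Call a list of unitaries $U_1,\dots,U_K$ **$\gamma$-mixing** if $U_jVU_j^H=V$ for every $j$, and the map
$$\mathcal E(Z)=\frac1K\sum_{j=1}^KU_jZU_j^H$$
satisfies $\|\mathcal E(Z)\|_F\le\gamma\|Z\|_F$ for all traceless $Z$.

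**Proposition 3.1.** *Let $U_1,\dots,U_K$ be $\gamma$-mixing. Let $W_1,\dots,W_n$ list the $n=K|S|$ products $P_aU_j$ with $a\in S$. Then for all $Z$,*
$$\Big\|\frac pn\sum_{i=1}^nW_iZW_i^H-\operatorname{tr}(Z)I\Big\|\le3\gamma\|Z\|_*.\tag{3.6}$$
*Moreover, $W_1,\dots,W_n$ is a $3\gamma$-isometry with $\nu=p/n$.*

*Proof.* Conjugation by $U_j$ is unitary for the Frobenius inner product and preserves $V$. Hence $\mathcal E$ commutes with the orthogonal projection $\Pi_V$ onto $V$. All elements of $V$ are traceless, and $\|\mathcal S(Z)\|^2=\frac p{r-1}\|\Pi_VZ\|_F^2$. Therefore
$$\|\mathcal S(\mathcal E(Z))\|\le\gamma\|\mathcal S(Z)\|.\tag{3.7}$$

Put $Z_0=Z-\operatorname{tr}(Z)I/p$. Applying (3.3) to $\mathcal E(Z)$ gives
$$\begin{aligned}\frac pn\sum_iW_iZW_i^H&=\frac p{p+1}\Big(\mathcal E(Z)+\operatorname{tr}(Z)I-\mathcal S^*\mathcal S(\mathcal E(Z))\Big)\\&=\operatorname{tr}(Z)I+\frac p{p+1}\Big(\mathcal E(Z_0)-\mathcal S^*\mathcal S(\mathcal E(Z))\Big).\end{aligned}$$
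The first error term satisfies $\|\mathcal E(Z_0)\|\le\gamma\|Z_0\|_F\le\gamma\|Z\|_*$. By (3.4) and (3.7), the second satisfies
$$\|\mathcal S^*\mathcal S(\mathcal E(Z))\|\le\sqrt2\,\gamma\|\mathcal S(Z)\|\le2\gamma\|Z\|_*.$$
This proves (3.6).

Let $X=\sum_l\sigma_lu_lv_l^H$ be a singular value decomposition. Then
$$\frac pn\sum_i|\operatorname{tr}(W_iX)|^2=\sum_{l,m}\sigma_l\sigma_m\,v_l^H\Big(\frac pn\sum_iW_iu_lu_m^HW_i^H\Big)v_m.$$
By (3.6), the coefficient of $\sigma_l\sigma_m$ is within $3\gamma$ of $\mathbf 1[l=m]$. Summing gives (2.1). ∎

## 4 Explicit Constructions

It remains to find a short mixing list.

### 4.1 Algorithmic framework

Conjugation by a Pauli matrix is diagonal in the Pauli basis, so it preserves $V$. We select such matrices by the standard method of conditional expectations.

> **Algorithm 1: Translates of an elliptic quadric**
>
> Given $p=4^e$ and rational $\delta\in(0,1)$, set $\gamma=\delta/3$ and $K=\lceil3\gamma^{-2}\log(2p^2)\rceil$.
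>
> For $j=1,\dots,K$, choose $t_j\in G$ to minimize
> $$\Phi_j=\sum_{c\in G\setminus\{0\}}\ \sum_{s=\pm1}\ \prod_{l=1}^j\big(1+s\gamma\,\chi(\omega(t_l,c))\big).$$
> Output the list of matrices $P_{a+t_j}$, for $a\in S$ and $1\le j\le K$.

**Theorem 4.1.** *Algorithm 1 runs in polynomial time. It outputs*
$$n<p^{3/2}\big\lceil27\delta^{-2}\log(2p^2)\big\rceil$$
*Pauli matrices that form a $\delta$-isometry with $\nu=p/n$. Running it with $\delta/k$ gives $O(k^2\delta^{-2}p^{3/2}\log p)$ Pauli matrices with rank-$k$ RIP constant at most $\delta$.*

*Proof.* Each step compares $p^2$ rational sums with fewer than $2p^2$ terms each, so the running time is polynomial.

For $c\ne0$, the character $t\mapsto\chi(\omega(t,c))$ has mean zero. Hence the mean of $\Phi_j$ over all choices of $t_j$ is $\Phi_{j-1}$, and $\Phi_K\le\Phi_0<2p^2$. Every product in $\Phi_K$ is positive, so each is less than $2p^2$.

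Since $\log(1+x)\ge x-\frac23x^2$ for $|x|\le\frac13$, we obtain
$$\gamma\Big|\sum_{j=1}^K\chi(\omega(t_j,c))\Big|\le\log(2p^2)+\tfrac23K\gamma^2\le K\gamma^2\qquad(c\ne0).$$
By (2.2), the list $P_{t_1},\dots,P_{t_K}$ is therefore $\gamma$-mixing. Replacing $P_aP_{t_j}$ by $P_{a+t_j}$ changes only a unimodular factor. Proposition 3.1 and Lemma 2.1 i) finish the proof. ∎

**Remark 4.1.** The translates can instead be taken from the closed-form small-bias sets of [24], which have $K=O(\delta^{-2}\log^2p)$ elements. The label of each Pauli matrix is then computable in time polynomial in $\log(p/\delta)$.

### 4.2 Removing the logarithm

We now also use the symmetries of the quadric. Two published facts are needed.

**(F1)** The simple groups $H=SL_2(\mathbb F_{r^2})$ have expanding generating sets of bounded size [25]. Equivalently, there are absolute constants $h,C_0$ and elements $g_1,\dots,g_h\in H$ such that every unitary representation $\pi$ of $H$ satisfies
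$$\|z-\bar z\|\le C_0\max_j\|\pi(g_j)z-z\|.$$
Here $\bar z$ is the projection of $z$ onto the invariant vectors. Since $|H|<p^3$, such a tuple can be found in polynomial time by testing the spectral gap of every $h$-tuple.

**(F2)** If a linear bijection $g$ of $G$ preserves $\omega$, there is a Clifford unitary $U_g$ with $U_gP_cU_g^H=\pm P_{gc}$ for all $c$. It can be computed exactly in polynomial time [26].

**Theorem 4.2.** *There is an absolute constant $C$ such that, for every $p=4^e$ and $\delta\in(0,1)$, one can explicitly construct a $\delta$-isometry of*
$$n\le(2/\delta)^Cp^{3/2}$$
*unitary matrices. These matrices satisfy (3.6) with $3\gamma=\delta$.*

*Proof.* Identify $a\in G$ with the matrix
$$M_a=\begin{pmatrix}a_1&w\\w^r&a_2\end{pmatrix},\qquad w=a_3+a_4\xi.$$
It is Hermitian over $\mathbb F_{r^2}$, and $\det M_a=Q(a)$. Let $\dagger$ denote the conjugate transpose over this field. The group $H$ acts by $M\mapsto gMg^\dagger$. This action preserves $Q$, hence also $\omega$ and $S$. So conjugation by each $U_g$ preserves $V$.

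The orbits on $G\setminus\{0\}$ are $S$ and the sets $\{Q=\tau\}$ with $\tau\ne0$. Indeed, a Hermitian matrix of rank one has the form $xx^\dagger$, and $H$ is transitive on nonzero vectors $x$. An invertible one has the form $gg^\dagger$ with $g\in GL_2(\mathbb F_{r^2})$. If $gg^\dagger$ and $g'g'^\dagger$ have the same determinant, then $\mu=\det g/\det g'$ has norm one. The element $g'\operatorname{diag}(\mu,1)g^{-1}$ of $H$ then maps the first matrix to the second.

Fix $t\in G\setminus\{0\}$ and let $N=\{c:\chi(\omega(t,c))=-1\}$. By Lemma 3.1, the mean of $\chi(\omega(t,\cdot))$ has absolute value at most
$$\frac{r^2-r+1}{(r-1)(r^2+1)}\le\frac35\quad\text{on }S,\qquad\frac{r(r-1)}{r^3+r}\le\frac15\quad\text{on the other orbits}.$$
So $N$ contains at least one fifth of every orbit.

Let $\Gamma=\{U_{g_1},\dots,U_{g_h},P_t\}$. Take a traceless matrix $Y=p^{-1/2}\sum_{c\ne0}y_cP_c$ with $\|Y\|_F=1$, and put
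$$\zeta=\max_{U\in\Gamma}\|UYU^H-Y\|_F,\qquad z_c=|y_c|.$$
The Clifford elements give $\|z\circ g_j-z\|\le\zeta$. By (F1), $\|z-\bar z\|\le C_0\zeta$, where $\bar z$ is constant on orbits. The element $P_t$ gives $2\|z\mathbf 1_N\|\le\zeta$. Hence
$$1\le C_0\zeta+\|\bar z\|\le C_0\zeta+\sqrt5\,\|\bar z\mathbf 1_N\|\le\big(C_0+\sqrt5\,(C_0+\tfrac12)\big)\zeta.$$
Thus $\zeta\ge\zeta_0$ for an absolute constant $\zeta_0>0$.

Define
$$\mathcal E_0(Y)=\frac1{4(h+1)}\sum_{U\in\Gamma}\big(2Y+UYU^H+U^HYU\big).$$
This operator is positive semidefinite for the Frobenius inner product, and
$$\langle Y,Y-\mathcal E_0(Y)\rangle=\frac1{4(h+1)}\sum_{U\in\Gamma}\|UYU^H-Y\|_F^2.$$
Its norm on traceless matrices is therefore at most $1-\zeta_0^2/(4h+4)$.

For some $\ell=O(\log(2/\delta))$, the power $\mathcal E_0^\ell$ has norm at most $\delta/3$ on traceless matrices. It is an average of $(4h+4)^\ell\le(2/\delta)^C$ conjugations, each preserving $V$. Proposition 3.1 completes the proof. ∎

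### 4.3 Consequences for (QMR) and related models

**Corollary 4.1.** *For every $p\ge2$ and $\epsilon\in(0,1)$, there are explicit real symmetric matrices satisfying (1.1) with $\eta/\lambda\le2+\epsilon$. One may take either*

*i) $n\le(2/\epsilon)^Cp^{3/2}$ matrices, with $C$ an absolute constant; or*

*ii) $n=O(\epsilon^{-2}p^{3/2}\log p)$ matrices with entries in $\{0,\pm1\}$ and at most one nonzero entry per row.*

*Proof.* Round $p$ up to a power of $4$ and apply Theorem 4.2 or 4.1 with $\delta\le\epsilon/8$. Lemma 2.1 gives
$$\eta/\lambda=2+\frac{6\delta}{1-2\delta}\le2+\epsilon.$$
In case ii), a real Pauli matrix is a symmetric signed permutation matrix. An imaginary one is antisymmetric and can be discarded. ∎

These matrices satisfy $\eta<3\lambda$. They therefore meet the hypotheses on the measurements in Proposition 2.1 and Theorems 5.1–5.3 of [1], with no failure probability.

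Taking $Z$ to be a density matrix in (3.6) gives an explicit version of the channels of [8]. For fixed $\delta$, the logarithm of its size is $1.5+o(1)$ bits per qubit, compared with $2$ for the full Pauli basis.

**Corollary 4.2.** *The unitaries of Theorems 4.1 and 4.2 satisfy*
$$\frac{1-\delta}pI\preceq\frac1n\sum_iW_i\rho W_i^H\preceq\frac{1+\delta}pI$$
*for every $\rho\succeq0$ with $\operatorname{tr}\rho=1$.*

The saving compounds for measurements of higher degree, where the trivial count is $p^d$.

**Corollary 4.3.** *Let $d=2^j$, $\delta\in(0,1)$ and $\alpha=\log_2(3/2)<0.585$. One can deterministically construct a $d$-linear map $\Lambda:(\mathbb C^p)^d\to\mathbb C^n$ with $n\le\big((4d/\delta)^{2C}p\big)^{d^\alpha}$ such that, for all unit vectors $x_l,y_l$,*
$$\Big|\langle\Lambda(x_1,\dots,x_d),\Lambda(y_1,\dots,y_d)\rangle-\prod_{l=1}^d\langle x_l,y_l\rangle\Big|\le\delta.$$

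*Proof.* Put $\delta'=\delta/(2d)$ and $L=(4d/\delta)^C$, enlarging the constant of Theorem 4.2 to allow for zero padding. In every dimension $s$, that theorem gives a bilinear map $B(u,v)=\sqrt\nu\,(v^\top W_iu)_i$ with at most $Ls^{3/2}$ coordinates. By (3.6),
$$|\langle B(u,v),B(u',v')\rangle-\langle u,u'\rangle\langle v,v'\rangle|\le\delta'\|u\|\|v\|\|u'\|\|v'\|.$$

Compose these maps along a complete binary tree. The dimensions $s_i$ and errors $\epsilon_i$ at successive levels satisfy
$$L^2s_{i+1}\le(L^2s_i)^{3/2},\qquad1+\epsilon_{i+1}\le(1+\delta')(1+\epsilon_i)^2,$$
with $s_0=p$ and $\epsilon_0=0$. Hence $s_j\le(L^2p)^{d^\alpha}$ and $\epsilon_j\le(1+\delta')^{d-1}-1\le\delta$. ∎

## 5 Optimal Constants in the Isometry Condition

We now show that the limit $2$ in Corollary 4.1 cannot be lowered, and determine how fast arbitrary families can approach it.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following hold for $p\ge4$.*

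*i) Every family of symmetric matrices satisfying (1.1) with $\lambda>0$ has $\eta/\lambda\ge2-2/p$.*

*ii) If also $n\le cp^{5/3}$, then $\eta/\lambda\ge2+c\sqrt{p/n}$.*

*iii) If $n\ge Cp$, some family has $\eta/\lambda\le2+C\sqrt{p/n}$.*

*Proof.* For i) and ii), absorb the factor $1/n$ into the matrices and rescale so that $\eta=1$. Put
$$q(u)=(\langle u,A_iu\rangle)_i,\qquad Y(u)=\sum_iq_i(u)A_i,\qquad\epsilon=1-2\lambda.$$
Thus $\eta/\lambda=2/(1-\epsilon)$. For unit $u$ we have $\|q(u)\|\le1$, and hence $\|Y(u)\|\le1$. For orthonormal $u,v$,
$$\|q(u)-q(v)\|^2=\sum_i\langle u-v,A_i(u+v)\rangle^2\ge4\lambda.$$
It follows that
$$\langle v,Y(u)v\rangle=\langle q(u),q(v)\rangle\le\epsilon.\tag{5.1}$$
Let $u$ be uniform on the unit sphere, and set $\bar Y=\mathbb EY(u)=p^{-1}\sum_i\operatorname{tr}(A_i)A_i$.

i) By (5.1), $0\le\operatorname{tr}\bar Y\le1+(p-1)\epsilon$. So $\epsilon\ge-1/(p-1)$, which is the claim.

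ii) Since (1.1) forces $n\ge p$, we may assume $\lambda\ge1/3$. Put $\epsilon_+=\max\{\epsilon,0\}$ and $\epsilon'=\epsilon_++1/p$. By (5.1), the second largest eigenvalue of $Y(u)$ is at most $\epsilon$. If $w$ is a unit top eigenvector, then
$$Y(u)\preceq\epsilon_+I+ww^\top.\tag{5.2}$$
Also $\langle u,\bar Yu\rangle=p^{-1}\operatorname{tr}Y(u)\le\epsilon'$, while $\operatorname{tr}\bar Y\ge0$. Hence the eigenvectors of $\bar Y$ with eigenvalue at least $-\epsilon'$ span a space of dimension $d\ge p/2$.

Let $\Pi$ be the orthogonal projection onto this space, and define
$$D_i=\Pi A_i\Pi-\frac{\operatorname{tr}(\Pi A_i)}d\,\Pi,\qquad Z(u)=\sum_i\langle u,D_iu\rangle D_i.$$
The matrices $D_i$ are traceless, and $\operatorname{tr}(A_iD_j)=\operatorname{tr}(D_iD_j)$. The vector $(\langle u,D_iu\rangle)_i$ equals $q(\Pi u)$ minus $\|\Pi u\|^2$ times an average of values of $q$ at unit vectors. Its norm is at most $2$, so $\|Z(u)\|\le4$.

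Summing (1.1) over the off-diagonal entries in an orthonormal basis of the range of $\Pi$ gives
$$\sum_i\|D_i\|_F^2\ge\lambda d(d-1)\ge p^2/24.$$

For symmetric $A$ and traceless symmetric $D,D'$, the standard spherical moments are
$$\mathbb E\langle u,Au\rangle\langle u,Du\rangle=\frac{2\operatorname{tr}(AD)}{p(p+2)},$$
$$\mathbb E\langle u,Au\rangle\langle u,Du\rangle\langle u,D'u\rangle=\frac{2\operatorname{tr}(A)\operatorname{tr}(DD')+8\operatorname{tr}(ADD')}{p(p+2)(p+4)}.$$
Write $Y=Y(u)$ and $Z=Z(u)$. The first formula, with Cauchy–Schwarz applied to the terms $i=j$, gives
$$m:=\mathbb E\operatorname{tr}Z^2=\mathbb E\operatorname{tr}(YZ)=\frac{2\sum_{i,j}\big(\operatorname{tr}(D_iD_j)\big)^2}{p(p+2)}\ge\frac{p^2}{432\,n}.\tag{5.3}$$
The second formula gives
$$\mathbb E\operatorname{tr}(YZ^2)=\frac p{p+4}\operatorname{tr}(\bar Y\,\mathbb EZ^2)+\frac{8\sum_{i,j,k}\big(\operatorname{tr}(A_iD_jD_k)\big)^2}{p(p+2)(p+4)}\ge-\epsilon'm.$$
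Here we used that $\mathbb EZ^2$ is positive semidefinite and supported on the range of $\Pi$.

Set $a=\sqrt{m/p}\le4$. Combining the last two displays with (5.2) and $\operatorname{tr}\bar Y\ge0$, we get
$$2am-\epsilon'm\le\mathbb E\operatorname{tr}\big(Y(Z+aI)^2\big)\le\epsilon_+(m+a^2p)+(4+a)^2\le2\epsilon_+m+64.$$
By (5.3), it follows that
$$3\epsilon_+\ge2\sqrt{\frac p{432\,n}}-\frac1p-\frac{64\cdot432\,n}{p^2}.$$
If $n\le cp^{5/3}$ with $c$ small enough, the right side is at least $\sqrt{p/(432n)}$. Then $\epsilon=\epsilon_+>0$, and $\eta/\lambda\ge2+2\epsilon$ proves ii).

iii) Take $A_i=(B_i+B_i^\top)/2$, where the matrices $B_i$ have independent standard Gaussian entries. Let $\mathcal T=\{(uv^\top+vu^\top)/2:\|u\|=\|v\|=1\}$. The matrix deviation inequality [27, Theorem 9.1.1] gives
$$\mathbb E\sup_{X\in\mathcal T}\Big|\Big(\frac1n\sum_i\big(\operatorname{tr}(B_iX)\big)^2\Big)^{1/2}-\|X\|_F\Big|\le\frac{C'}{\sqrt n}\,\mathbb E\sup_{X\in\mathcal T}|\operatorname{tr}(B_1X)|\le2C'\sqrt{\frac pn},$$
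because $\mathbb E\|B_1\|\le2\sqrt p$. Since $\|X\|_F^2\in[\frac12,1]$ on $\mathcal T$, any realization attaining this bound proves iii). ∎

## 6 Conclusion

The hypothesis behind GRNM can be met without randomness by $O(p^{3/2})$ matrices, with $\eta/\lambda$ arbitrarily close to its optimal limit. The same construction gives explicit restricted isometries of subquadratic size for ranks up to nearly $p^{1/4}$.

The constants are large, so the saving is asymptotic. We have not reached the size $O(kp)$ of random families. Replacing $S$ by another set with a spectrum of the form (3.2) cannot lower the exponent: such sets are the $m$-ovoids of binary symplectic space, and they have at least $(1-o(1))p^{3/2}$ points [20]. It remains open whether explicit families of size $O(p^{3/2-c})$ exist, and what the optimal ratio is for $p^{5/3}\ll n\ll p^2$.
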